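# Strategic Loads in Two-Stage Settlement Electricity Markets Beyond Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** You, Gayme and Mallada solved the Cournot game among inelastic loads in a two-stage market with quadratic generation costs and slack output limits. We treat strictly convex costs in the same single-node, perfect-forecast setting, assuming that fast generators can balance any mismatch. For smooth convex marginal costs with slack limits there is at most one pure equilibrium. We determine it from one scalar equation and give an exact test for its existence. If the fast generators are quadratic and unconstrained, the original formula holds in expectation at some mixed equilibrium, with an effective slope ratio, whatever the slow generators' costs and limits. With $N$ participants, the worst normalized efficiency loss of a pure equilibrium is exactly $1/(2(N+1))$ in the first class and $(1+W((N-1)/e))/N\sim\ln N/N$ in general, where $W$ is Lambert's function. Finally, when the fast marginal cost is Lipschitz and a slow generator is marginal at the optimum, we identify a critical load size. Many virtual bidders restore efficiency against a single load below this size, and no number of them does so if some load exceeds it.

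## I. Introduction

Wholesale electricity is settled twice. A day-ahead market schedules all generators, and a real-time market covers the remaining imbalance with those that can still adjust. The day-ahead price minus the real-time price is called the *spread*. When it is nonzero, slow and fast generators are dispatched against different prices.

*Virtual bidders* trade on the spread without producing or consuming. A decrement bid, for example, buys day-ahead and resells in real time. Such trades are credited with aligning the two prices and improving the dispatch [2], [3].

You, Gayme and Mallada [1] showed that inelastic loads can create a spread by themselves. Their main result [1, Theorems 3 and 4] concerns quadratic costs and slack output limits. The game among $N$ loads and virtual bidders then has a unique equilibrium, in which participant $l$ buys

$$d_l^{DA}=(1-\rho)\,d_l+\frac{\rho\, d}{N+1}\tag{1}$$

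day-ahead. Here $d_l$ is its demand, $d$ is the total demand, and $\rho=\alpha^{DA}/\alpha^{RT}$ is the ratio of the two price slopes. The real-time load thus lies in $(0,d/(N+1))$, and virtual bidding restores efficiency.

Later work adds strategic generators and market power mitigation, again with quadratic costs [4], [5]. Anunrojwong et al. [6] write the clearing equations of [1] for general supply curves and solve a battery game for linear ones. Capponi et al. [7] allow concave supply in a supply function model with one aggregated load and random demand, and find that virtual trading aligns prices but not quantities. Koumpis et al. [8] study under-reporting by loads that own real-time generation. To our knowledge, the multi-load game of [1] has not been solved for nonlinear supply.

This paper studies that game with strictly convex costs, assuming that the real-time market always clears. *First*, we extend (1) in two ways. For smooth concave supply curves, uniqueness among pure equilibria and the bound $d/(N+1)$ remain true, and we characterize existence (Theorem 1). For affine fast supply and arbitrary slow supply, some mixed equilibrium satisfies (1) in expectation for a suitable $\rho$ (Theorem 2). *Second*, we find the exact worst-case loss of pure equilibria, with and without concavity (Theorem 3). *Third*, under a Lipschitz condition, we identify the size of a dominant load at which virtual bidding stops restoring efficiency (Theorem 4).

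Several of the ideas have precedents. Uniqueness through monotone first-order conditions is familiar from routing on parallel links [9], although here real-time positions can be negative. Curvature conditions and efficiency bounds for one-stage Cournot markets appear in [10], [11]. Our worst cases make participants nearly indifferent among many deviations, like the extremal demand curves of [12]. Deliberate randomization by a dominant trader appears in work on futures manipulation [13], [14], and its link to convex envelopes is standard in monopoly pricing [15].

Section II sets up the market and Section III analyzes the game. Section IV solves a two-generator example, and Section V concludes. The lemmas are proved in the Appendix.

## II. Electricity Market Model

Generators are nonstrategic and are either fast or slow. Generator $k$ has a continuous, strictly convex cost $C_k$ on a closed interval of feasible outputs. If the interval is unbounded, $C_k$ grows superlinearly. The output that maximizes $px-C_k(x)$ is then continuous and nondecreasing in the price $p$. Let $F(p)$ and $S(p)$ be the sums of these outputs over the fast and the slow generators.

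We assume throughout that $F$ is strictly increasing and maps onto $\mathbb R$, so that every imbalance clears at a unique price. One unconstrained fast generator with a differentiable cost ensures this. Piecewise linear $F$ and $S$ correspond to quadratic generators with output limits, one for each sloped piece.

**Definition 1.** The market is *concave* if $F$ and $S$ are concave and continuously differentiable on $\mathbb R$, with positive derivatives.

This holds when marginal costs are smooth and convex with positive slope, and output limits are treated as slack. The model of [1] is the case of affine $F$ and $S$.

### A. Two-Stage Settlement

Let $d>0$ be the total load and $y$ the amount cleared day-ahead. Slow outputs are frozen after the first stage. As in [1], [6], least-cost clearing gives a day-ahead price $P(y)$ and a real-time price $Q(y)$ determined by

$$F(P(y))+S(P(y))=y,\qquad F(Q(y))+S(P(y))=d.\tag{2}$$

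Write $\lambda:=P(d)=Q(d)$, and let $\Delta:=Q-P$ be the negative of the spread. Then $P$ is an increasing bijection of $\mathbb R$, $Q$ is continuous and nonincreasing, and $\Delta$ is a decreasing bijection with $\Delta(d)=0$. The slow output $\xi(y):=S(P(y))$ is nondecreasing and 1-Lipschitz.

### B. Market Efficiency

Social cost is a convex function of the total slow output, with subgradient $-\Delta(y)$ at $\xi(y)$. It is therefore minimized at $y=d$. Let $\ell(y)$ be the excess over this minimum. For $y<y'$, the subgradient inequalities place $\ell(y)-\ell(y')$ between $\Delta(y')(\xi(y')-\xi(y))$ and $\Delta(y)(\xi(y')-\xi(y))$. Hence

$$\ell(y)=\int_y^d\Delta(z)\,d\xi(z)\le\int_y^d\Delta(z)\,dz.\tag{3}$$

We normalize the loss by

$$B:=(\lambda-P(0))\,d.$$

This is the competitive bill with prices measured from the bottom of the supply curve. It is at most $\lambda d$ when $P(0)\ge0$.

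## III. Strategic Load Participants

### A. Load-Side Cournot Competition

**Load-side Cournot game**

*Players:* $l=1,\dots,N$, with demands $d_1\ge\dots\ge d_N\ge0$ summing to $d$. Those with $d_l=0$ are virtual bidders.

*Strategies:* day-ahead bids $y_l\ge0$. The real-time position is $r_l:=d_l-y_l$, and the totals are $y:=\sum_l y_l$ and $r:=d-y$.

*Costs:*

$$c_l=P(y)y_l+Q(y)r_l=P(y)d_l+\Delta(y)r_l=Q(y)d_l-\Delta(y)y_l.\tag{4}$$

**Definition 2.** A *mixed equilibrium* is a profile of independent random bids from which no participant can deviate to lower its expected cost. It is *pure* if the bids are deterministic.

By the second form in (4), $c_l$ is strictly increasing in $y_l$ for $y_l\ge d$. Equilibrium bids therefore lie in $[0,d]$. A game with compact metric strategy sets and continuous costs has a mixed equilibrium [16], so one always exists here.

**Lemma 1.** *Every pure equilibrium has $y\le d$. If $y<d$, then $y_l>0$ for all $l$.*

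In a concave market, define the following functions of $y$:

$$a:=F'(P),\quad b:=F'(Q),\quad s:=S'(P),\quad \rho:=\frac{b}{b+s},\quad \mu:=(a+s)\Delta .$$

**Theorem 1.** *In a concave market, the equation*

$$\frac{d-y}{\rho(y)}+N\mu(y)=d\tag{5}$$

*has a unique root $y^*$ in $[0,d]$, and $0<d-y^*<d/(N+1)$. Put $\rho^*:=\rho(y^*)$ and $x^*:=\rho^*\mu(y^*)$. The only possible pure equilibrium is*

$$y_l^*=(1-\rho^*)\,d_l+x^*,\qquad l=1,\dots,N,\tag{6}$$

*which has total $y^*$ and a strictly negative spread. This profile is an equilibrium if and only if the smallest participant, $l=N$, has no profitable deviation. That is so in each of the following cases:*

*(a) $\rho^*d_N\ge x^*$, as happens when all $N$ demands are equal;*

*(b) $F$ is affine;*

*(c) on $p\ge P(0)$, the ratio $F'(p)/S'(p)$ is nonincreasing and $(p-P(0))^2F'(p)$ is nondecreasing;*

*(d) $F$ and $S$ are twice continuously differentiable and $N\ge N_0$, where $N_0$ depends only on $F$, $S$ and $d$.*

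*Proof.* Differentiating (2) gives $P'=1/(a+s)$ and $\Delta'=-P'/\rho$. Therefore

$$\frac{\partial c_l}{\partial y_l}=P'(y)\Big[d_l-\frac{r_l}{\rho(y)}-\mu(y)\Big].\tag{7}$$

By concavity, $a$ and $s$ are nonincreasing in $y$ and $b$ is nondecreasing. So $\rho$ is nondecreasing, and $\mu$ is strictly decreasing on $[0,d]$.

The left side of (5) thus decreases strictly, from a value above $d$ at $y=0$ to zero at $y=d$. This gives a unique root $y^*\in(0,d)$. At the root, $r=F(Q)-F(P)\le a\Delta<\mu$ and $r<r/\rho$, so (5) gives $(N+1)r<d$. Equation (5) also shows that the bids (6) sum to $y^*$ and that $x^*<d/N$.

*Uniqueness.* Consider a pure equilibrium. If $y=d$, then by (7) each participant has $r_l=\rho(d)d_l$ or, if it bids zero, $r_l=d_l$. This contradicts $\sum_l r_l=0$. By Lemma 1, then, $y<d$ and (7) vanishes for every $l$. Summing over $l$ gives (5), and (6) follows.

*The existence test.* For $\delta\ge0$ and $y\ge0$, define

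$$\gamma_\delta(y):=\delta P(y)+\Delta(y)\,(\rho^*\delta-x^*+y^*-y).$$

Let $T$ be the set of $\delta\ge0$ for which $y^*$ minimizes $\gamma_\delta$. It is an interval, because $\gamma_\delta$ is affine in $\delta$.

Participant $l$ can move the total to any $y\ge z:=y^*-y_l^*$, and it then pays $\gamma_{d_l}(y)$. For $y<z$,

$$\gamma_{d_l}(y)=Q(y)d_l+\Delta(y)(z-y)\ge Q(z)d_l=\gamma_{d_l}(z).$$

So $l$ has no profitable deviation exactly when $d_l\in T$.

Next we dispose of totals above $d$. Bounding $F$ and $S$ by their tangents at $\lambda$ in the identity $F(Q)+S(P)=F(\lambda)+S(\lambda)$ gives

$$P(y)+\rho(d)\Delta(y)\ge\lambda\qquad\text{for all }y.\tag{8}$$

For $y\ge d$ we have $\Delta(y)\le0$ and $\rho^*\delta-x^*+y^*-y\le\rho(d)\delta$. Hence $\gamma_\delta(y)\ge\delta\lambda=\gamma_\delta(d)$, and it suffices to minimize over $[0,d]$.

Suppose that $m:=\rho^*\delta-x^*\ge0$. The derivative $\gamma_\delta'(y)$ has the sign of

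$$\delta-\frac{m+y^*-y}{\rho(y)}-\mu(y),$$

which vanishes at $y^*$. The fraction is at least $m/\rho^*$ for $y<y^*$ and at most $m/\rho^*$ for $y>y^*$. Since $\mu$ is decreasing, $\gamma_\delta$ decreases on $[0,y^*]$ and increases on $[y^*,d]$. Thus $T$ is a half-line containing $[x^*/\rho^*,\infty)$. This proves the test and case (a). With equal demands, $\rho^*d_N-x^*=(d-y^*)/N>0$.

*Cases (b)–(d).* It suffices to show that $0\in T$. We have $\gamma_0(y)=-\Delta(y)(x^*+y-y^*)$ and $x^*=-\Delta(y^*)/\Delta'(y^*)$. On $[0,d)$, the inequality $\gamma_0(y)\ge\gamma_0(y^*)$ therefore says that $1/\Delta$ lies above its tangent at $y^*$. This is automatic for $y\le y^*-x^*$, where the tangent is nonpositive. So it is enough that $1/\Delta$ be convex on the rest of $[0,d)$. Its derivative is the reciprocal of $(a+s)\rho\Delta^2$.

In case (b), $(a+s)\rho\Delta^2=a\Delta^2$, which is decreasing. In case (c), with $p_0:=P(0)$,

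$$(a+s)\rho\Delta^2=\Big(1+\frac as\Big)\cdot(1-\rho)\cdot(Q-p_0)^2F'(Q)\cdot\Big(1-\frac{P-p_0}{Q-p_0}\Big)^2 .$$

All four factors are positive and nonincreasing on $[0,d)$.

In case (d), $(1/\Delta)''=(2\Delta'^2-\Delta\Delta'')/\Delta^3$ is positive on some interval $[y_0,d)$, because $\Delta(d)=0$ and $\Delta'(d)\neq0$. For large $N$ we have $y^*-x^*>d-2d/N\ge y_0$. ∎

**Remark 1.** For affine $F$ and $S$, we have $\rho=\alpha^{DA}/\alpha^{RT}$ and $\mu=(d-y)/\rho$, so (6) reduces to (1). More generally, suppose that fast generators supply a fixed share at every price, as in [6]. Condition (c) then reads $2P'^2\ge(P-P(0))P''$ for $y>0$. It holds for exponential price curves and for $P(y)=\beta+\alpha y+\alpha' y^k$ with $\alpha,\alpha'>0$ and $1<k\le5$, each continued linearly to $y<0$.

**Remark 2.** Concavity alone does not guarantee existence. Take an affine market with a virtual bidder. Bend $F$ concavely above $Q(y^*)$, so that $F'=\varepsilon$ beyond $Q(y^*)+\varepsilon$. The profile (6) is unchanged. But if the virtual bidder halves its bid, the resulting real-time price and its profit tend to infinity as $\varepsilon\to0$.

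The next theorem drops concavity and smoothness of the slow supply, so slow generators may hit their limits.

**Theorem 2.** *Let $F$ be affine and $S$ arbitrary. There are $\rho\in[0,1]$ and a mixed equilibrium in which every participant $l\ge2$ bids the amount (1), while load 1 randomizes over at most two bids whose mean is (1). The expected real-time load is $\rho d/(N+1)$.*

*Proof.* Let $\alpha:=1/F'$, so that $\Delta=\alpha r$. The function $\psi(r):=P(d-r)/\alpha$ is decreasing and 1-Lipschitz, and $c_l/\alpha=d_l\psi(r)+rr_l$.

Let $h(r):=d_1\psi(r)+r^2$, and let $\check h$ be its convex envelope on $\mathbb R$. Both are bounded below by $r^2/2$ minus a constant. Since $\nu:=(N+1)d_1/(2d)>1/2$, the function $\check h(r)+(\nu-1)r^2$ has a minimizer $\bar r$. Set

$$\rho:=\frac{(N+1)\bar r}{d},\qquad m:=2(1-\nu)\bar r=2\bar r-\rho d_1 .$$

Then $m\in\partial\check h(\bar r)$, so $\bar r$ lies in the convex hull of the minimizers of $h(r)-mr$. Choose a random variable $R$ with mean $\bar r$, supported on at most two of these minimizers. For every real $t$,

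$$d_1[\psi(R+t)-\psi(R)]+t^2+t(2R-m)\ge0.\tag{9}$$

Letting $t\to0$ from either side gives $0\le2R-m\le d_1$. Taking expectations gives $0\le\rho\le1$.

Assign $r_1:=R-m$, and $r_l:=\rho d_l-\bar r$ for $l\ge2$. The latter positions sum to $m$, so the real-time total is $R$. Also $\mathbb E r_1=\rho d_1-\bar r$, so the mean bids are (1). All bids are nonnegative, because $r_l\le d_l$ for $l\ge2$ and $r_1\le(d_1-m)/2\le d_1$.

Load 1 pays $\alpha(h(r)-mr)$, so it is playing a best reply. Suppose that $l\ge2$ adds $t$ to its position. By (9), its expected cost divided by $\alpha$ changes by

$$d_l\,\mathbb E[\psi(R+t)-\psi(R)]+t^2+t\rho d_l\ \ge\ \Big(1-\frac{d_l}{d_1}\Big)t^2\ \ge\ 0.\qquad∎$$

### B. Worst-Case Loss of Efficiency

In the quadratic model, (1) and (3) give $\ell/B=\rho(1-\rho)/(2(N+1)^2)$. In the worst case over nonlinear supply curves, competition acts more slowly. The following lemma supplies the extremal markets.

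**Lemma 2.** *Let $d=1$ and $A>0$, and let $\zeta_1,\dots,\zeta_N$ be reals summing to 1. Let $\bar f:[0,1]\to(0,1]$ be Lipschitz and nonincreasing, with $\bar f(0)=1$. Suppose that for all $l$ and $u$,*

$$A\zeta_l\le d_l,\qquad A\big[\zeta_l(1-\bar f(u))+u\bar f(u)\big]\le d_l.\tag{10}$$

*Then there are markets with piecewise linear $F$ and $S$ that have pure equilibria with $\ell/B$ arbitrarily close to $A\int_0^1\bar f$.*

Let $w_N:=W((N-1)/e)$, that is, $w_N\ge0$ and $w_Ne^{w_N}=(N-1)/e$. Define

$$\kappa_N:=\frac{1+w_N}{N}.$$

For example, $\kappa_1=1$, $\kappa_2\approx0.64$ and $\kappa_{10}\approx0.21$.

**Theorem 3.** *Consider a pure equilibrium with $N$ participants.*

*(i) In a concave market, $\ell\le B/(2(N+1))$. The constant is best possible for every demand profile.*

*(ii) In any market, $\ell\le\kappa_NB$. The constant is best possible for $N$ equal loads. For every demand profile with $N\ge2$, the supremum of $\ell/B$ is at least $w_N/(N-1)>\kappa_N-1/N$. Both lower bounds hold already for quadratic generators with output limits.*

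*Proof.* (i) Evaluate $b,s,\rho,\mu,\Delta$ at $y^*$. Put $u:=\lambda-P(y^*)$ and $v:=Q(y^*)-\lambda$. By (2) and concavity,

$$F(\lambda+v)-F(\lambda)=S(\lambda)-S(\lambda-u)\le su .$$

Splitting $\Delta=(\lambda-P)+(Q-\lambda)$ in (3) gives

$$\ell=\int_{\lambda-u}^{\lambda}(\lambda-p)S'(p)\,dp+\int_\lambda^{\lambda+v}(p-\lambda)F'(p)\,dp\le\frac{su^2}2+\frac v2\,su=\frac{us\Delta}2 .$$

The second integral is bounded by Chebyshev's integral inequality, since $F'$ is nonincreasing. Concavity also gives $r\ge b\Delta$, so both $r/\rho$ and $\mu$ are at least $s\Delta$. Then (5) yields $s\Delta\le d/(N+1)$. As $ud\le B$, the bound follows.

For tightness, take $F(p)=(1-s)p$ and $S(p)=sp$ with $0<s<1$. Then $\ell=sud/(2(N+1))$. Steepen $S$ below $P(y^*)$, keeping the market concave, until $P(0)$ is arbitrarily close to $P(y^*)$. This changes neither (6) nor $\ell$, and (6) remains an equilibrium by Theorem 1(b). Now $B$ approaches $ud$, and we let $s\to1$.

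(ii) Let $y$ be the equilibrium total. By Lemma 1 we may assume $r>0$, since otherwise $\ell=0$. Put $\sigma:=\Delta(y)$ and $f(u):=\Delta(y+ur)/\sigma$ for $u\in[0,1]$. Raising the bid of participant $l$ by $ur$ changes its cost by

$$[P(y+ur)-P(y)]\,d_l-\sigma\big[r_l(1-f(u))+urf(u)\big].\tag{11}$$

These changes are nonnegative. Summing over $l$ and writing $\theta:=\sigma r/B$, we obtain

$$\theta\,[1+(Nu-1)f(u)]\le1 .$$

At $u=1$ this gives $\theta\le1$. Since also $f\le1$, (3) gives

$$\frac{\ell}{B}\le\theta\int_0^1 f\le H(\theta):=\int_0^1\min\Big\{\theta,\frac{1-\theta}{(Nu-1)_+}\Big\}\,du,$$

where the second entry is read as $+\infty$ for $u\le1/N$.

If $\theta\le1/N$ or $\theta=1$, then $H(\theta)\le1/N$. Otherwise $N\ge2$, and with $z:=(N-1)\theta/(1-\theta)>1$,

$$H(\theta)=\frac1N\Big[1+\frac{(N-1)\ln z}{z+N-1}\Big].$$

The tangent to the logarithm at $z_N:=(N-1)/w_N=e^{1+w_N}$ gives $(N-1)\ln z\le w_N(z+N-1)$, with equality at $z_N$. Thus $H\le\kappa_N$. Moreover $\sup_{0<\theta<1}H(\theta)=\kappa_N$, including for $N=1$, where $H(\theta)=\theta$.

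For the lower bounds, choose units so that $d=1$. For equal loads, apply Lemma 2 with

$$\zeta_l=\frac1N,\qquad A=\theta\in(0,1),\qquad\bar f(u)=\min\Big\{1,\frac{1-\theta}{\theta(Nu-1)_+}\Big\}.$$

Then (10) holds and $A\int\bar f=H(\theta)$.

For an arbitrary profile, put $k:=z_N-1$ and take

$$\zeta_l=\frac{(k+N)d_l-1}{k},\qquad A=\frac{k}{k+N},\qquad\bar f(u)=\frac1{1+ku}.$$

The left sides in (10) equal $d_l-1/(k+N)$ and $d_l\,ku/(1+ku)$, so (10) holds. Finally,

$$A\int_0^1\bar f=\frac{\ln z_N}{z_N+N-1}=\frac{w_N}{N-1}.\qquad∎$$

**Corollary 1.** *The worst-case value of $\ell/B$ over markets and pure equilibria is $(1+o(1))\ln N/N$, uniformly over demand profiles, including those with virtual bidders.*

### C. The Role of Virtual Bidding

Theorem 3 shows that pure equilibria become efficient as virtual bidders enter. Pure equilibria need not exist, however, and in a mixed equilibrium arbitrage acts only on the expected spread.

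In this subsection we assume that $F^{-1}$, the marginal cost of the fast fleet, is $K$-Lipschitz. By (2) and (3), $P$ and $Q$ are then $K$-Lipschitz and $\ell(y)\le K(d-y)^2$.

Call a bounded random total $Y\ge0$ *arbitrage-free* if $\mathbb E\Delta(Y)=0$. Define the *critical load size*

$$D^*:=\inf\left\{\frac{\mathbb E[\Delta(Y)(d-Y)]}{\lambda-\mathbb EP(Y)}\ :\ Y\text{ arbitrage-free},\ \mathbb EP(Y)<\lambda\right\},\tag{12}$$

with $\inf\emptyset=\infty$. The numerator is the trading loss that a load incurs by randomizing the total. The denominator is its saving on each unit of demand.

Fix $F$, $S$ and $d$. Consider any sequence of games with total demand $d$ and $d_1\to D$, and choose any mixed equilibrium of each. Write $Y_l$ for the random bids, $Y:=\sum_lY_l$ and $X:=Y-Y_1$. The bids are independent and lie in $[0,d]$, so

$$\operatorname{Var}Y\le d\,\mathbb EY.\tag{13}$$

**Lemma 3.** *If $N\to\infty$ and $d_2\to0$, then $\mathbb EY$ is bounded, $\mathbb E\Delta(Y)\to0$ and $\operatorname{Var}X\to0$.*

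**Theorem 4.** *Let $F^{-1}$ be Lipschitz, and consider any such sequence of equilibria.*

*(i) Suppose that $N\to\infty$ and $d_2\to0$. If $D<D^*$ or $D=0$, then $\mathbb E\ell(Y)\to0$.*

*(ii) Suppose that $S$ is strictly increasing near $\lambda$. If $D>D^*$, then $\liminf\mathbb E\ell(Y)>0$, whatever the number and sizes of the other participants.*

*Proof.* For arbitrage-free $Z$, let

$$J(Z):=\mathbb E[D\,P(Z)+\Delta(Z)(d-Z)].$$

Note that $J(d)=\lambda D$, and that $\Delta(z)(d-z)>0$ for $z\ne d$. By (12), the constant $d$ is the unique minimizer of $J$ if $D<D^*$ or $D=0$. It is not a minimizer if $D>D^*$.

*Claim.* Suppose that along a subsequence $X$ converges in $L^1$ to a constant $x$, that $Y_1$ converges in law to $\bar Y_1$, and that $\mathbb E\Delta(Y)\to0$. Then $\bar Y:=x+\bar Y_1$ is arbitrage-free and minimizes $J$.

To see this, note that $\Delta$ is Lipschitz and $Y_1$ is bounded, so $\mathbb E\Delta(\bar Y)=0$. This forces $x\le d$. Let

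$$\Gamma(y):=D\,Q(y)-\Delta(y)(y-x).$$

Passing to the limit in the best-reply inequalities of load 1 gives $\mathbb E\Gamma(\bar Y)\le\Gamma(y)$ for all $y\ge x$. For $y<x$ we have $\Gamma(y)\ge DQ(y)\ge\Gamma(x)$, so the inequality holds for every $y$. Finally,

$$\Gamma(y)=DP(y)+\Delta(y)(d-y)+(D+x-d)\Delta(y).$$

Hence $\mathbb E\Gamma(Z)=J(Z)$ for every arbitrage-free $Z$, which proves the claim.

(i) By Lemma 3 and compactness, every subsequence has a further subsequence that satisfies the hypotheses of the claim, with $X\to x$ in $L^2$. Along it $\bar Y=d$ almost surely. Since $Y_1$ is bounded, $\mathbb E(Y-d)^2\to0$. Hence $\mathbb E\ell(Y)\to0$ along the whole sequence.

(ii) Suppose that $\mathbb E\ell(Y)\to0$ along a subsequence. By (3), $\ell$ is positive away from $d$ and monotone on each side of $d$. So $Y\to d$ in probability.

By (13) and Chebyshev's inequality, $\mathbb EY$ is bounded, and hence so is $\mathbb EY^2$. Therefore $Y\to d$ in $L^1$ and $\mathbb E\Delta(Y)\to0$. Independence and Jensen's inequality give

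$$\mathbb E|X-\mathbb EX|\le\mathbb E|Y-\mathbb EY|\to0 .$$

The claim thus applies along a further subsequence, with $\bar Y=d$. So $d$ minimizes $J$, contradicting $D>D^*$. ∎

**Corollary 2.** *In a concave market $D^*=\infty$. If also $F^{-1}$ is Lipschitz, then with a single load the expected loss of every mixed equilibrium vanishes as the number of virtual bidders grows.*

Indeed, (8) gives $\mathbb EP(Y)\ge\lambda$ for every arbitrage-free $Y$.

**Remark 3.** In the equilibria of Theorem 2, $X$ is a constant in $[0,d]$ and $\mathbb E\Delta(Y)=O(1/N)$. For these equilibria, the proof of Theorem 4(i) needs no condition on $d_2$.

## IV. A Two-Generator Example

The failure in Theorem 4(ii) occurs with the quadratic costs of [1], once a slow generator's nonnegativity constraint is enforced. Take an unconstrained fast generator with cost $x^2/2$, and a slow generator with cost $x^2/8+9x$ for $x\ge0$. There is one load, with $d=10$, and there are $V$ virtual bidders. Then

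$$F(p)=p,\quad S(p)=4(p-9)_+,\quad\Delta=r,\quad P=9.2-\tfrac15r-\tfrac45(r-1)_+,\quad \ell=\tfrac58(\xi-0.8)^2 .$$

### A. Critical Load Size

Arbitrage-free means $\mathbb Er=0$, so the ratio in (12) is $\tfrac54\,\mathbb Er^2/\mathbb E(r-1)_+$. It is at least 5, because $(r-1)_+\le r^2/4$. It approaches 5 when $r=2$ with small probability and $r$ is a small negative constant otherwise. Thus $D^*=5$, half of the total load.

### B. Equilibrium with Virtual Bidding

A virtual bidder's expected cost is strictly convex in its bid, and its optimality condition says that it bids $(\mathbb Er)_+$. So $X=V(\mathbb Er)_+$ is deterministic. Since $r\le10-X$, we also have $X<10$. The load minimizes

$$\min\{r^2-10r+100,\ r^2-2r+92\}+Xr .$$

The minimizer is $5-X/2$ if $X<4$ and $1-X/2$ if $X>4$. Both are optimal if $X=4$, and all these choices are feasible.

- If $X>4$, then $r<0$, which contradicts $X>0$.
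- If $X<4$, then $r=10/(V+2)$. This is consistent with $X<4$ exactly when $V\le1$.
- If $X=4$, then $r\in\{3,-1\}$ with mean $4/V$. This is possible exactly when $V\ge2$.

The equilibrium is therefore unique for every $V$. For $V\ge2$ it is not pure: $r=3$ with probability $1/4+1/V$, and $r=-1$ otherwise. The expected spread, $-4/V$, tends to zero. Yet the slow output is always $0$ or $1.6$, so

$$\ell=0.4\quad\text{with probability one, for every }V\ge0 .$$

Virtual bidding has no effect on social cost in this market.

With the slope ratio $\rho=1/5$, formula (1) would give $r=2/(V+2)$, at which both outputs are positive for $V\ge1$. The slackness assumption of [1] must therefore cover deviations as well as the proposed equilibrium.

## V. Concluding Remarks

The uniqueness and real-time load bound of [1] extend to pure equilibria of all concave markets. Its closed form extends, in expectation, to arbitrary slow supply when fast supply is affine. The worst normalized loss of a pure equilibrium has order $1/N^2$ for affine supply, $1/N$ for concave supply and $\ln N/N$ in general. Without concavity, a vanishing average spread does not certify an efficient dispatch.

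Theorem 4 leaves open the boundary case $D=D^*>0$, and the behavior of general mixed equilibria with several large loads below $D^*$. As in [1], networks, forecast errors and strategic generation are outside the model.

## Appendix

### Proof of Lemma 1

If $y>d$, some participant has $y_l>d_l$. Its cost $P(y)d_l+|\Delta(y)|(y_l-d_l)$ falls strictly when it lowers its bid slightly.

If $y<d$ and $y_l=0$, a bid $t\in(0,d-y)$ costs $Q(y+t)d_l-t\Delta(y+t)$, which is less than $Q(y)d_l$. ∎

### Proof of Lemma 2

Fix $\varepsilon\in(0,1)$. Since $\bar f$ is positive, nonincreasing and Lipschitz, there is a strictly decreasing piecewise linear $f\le\bar f$ with $f(0)=1$, $f(1)=0$ and $\int f\ge\int\bar f-\varepsilon$. Put

$$\phi_l(u):=A[\zeta_l(1-f(u))+uf(u)].$$

This is affine in the value $f(u)\in[0,\bar f(u)]$, so (10) gives $\phi_l\le d_l$. Each $\phi_l$ is Lipschitz and vanishes at 0. Hence, for some $M\ge1$, we have $\phi_l(u)\le d_l\min\{1,Mu\}$ for all $l$. The function

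$$g(u):=(1-\varepsilon)\min\{1,Mu\}+\varepsilon u$$

increases strictly from 0 to 1 and satisfies $d_l\,g\ge(1-\varepsilon)\phi_l$.

*The market.* For small $r>0$, set $\hat y:=1-r$ and $\sigma:=(1-\varepsilon)^2A/r$. Define prices on $[0,1]$ by

$$P(\hat y+ur)=\varepsilon+(1-\varepsilon)g(u),\quad Q(\hat y+ur)=P(\hat y+ur)+\sigma f(u)\qquad(0\le u\le1),$$

$$P(y)=\varepsilon y/\hat y,\quad Q(y)=Q(\hat y)+\hat y-y\qquad(0\le y\le\hat y).$$

Take $r$ so small that $r\le A$, $\sigma\ge2$ and $Q$ is strictly decreasing. For $y\in[0,1]$ define

$$S(P(y))=(1-\varepsilon)y,\qquad F(P(y))=\varepsilon y,\qquad F(Q(y))=1-(1-\varepsilon)y.$$

The two definitions of $F$ agree at $P(1)=Q(1)=1$. Extend $S$ by constants and $F$ with unit slope. These piecewise linear supply curves induce the prices above through (2). They also give $B=1$, and $Q(y)=1$ for $y\ge1$.

*The equilibrium.* Let $r_l:=r\zeta_l$. The bids $y_l=d_l-r_l$ are nonnegative by (10) and sum to $\hat y$. There are three kinds of deviation.

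- Raising a bid by $ur$ with $u\le1$ changes the cost by (11), which equals $(1-\varepsilon)d_lg(u)-(1-\varepsilon)^2\phi_l(u)\ge0$.
- Raising it further makes $\Delta\le0$ and $Q=1$. By (4) the cost is then at least $d_l$, its value at $u=1$.
- Lowering it by $t\le y_l$ changes the cost by $t\,[\,r_l-\varepsilon y_l/\hat y+\Delta(\hat y-t)\,]\ge t(\sigma-2)\ge0$.

So the profile is a pure equilibrium. By (3), its loss is $(1-\varepsilon)\sigma r\int f=(1-\varepsilon)^3A\int f$. Let $\varepsilon\to0$. ∎

### Proof of Lemma 3

For $l\ge2$, let $Y_{-l}:=Y-Y_l$ and $\varphi_l(t):=\mathbb E\Delta(Y_{-l}+t)$. Let $\tau_l$ be the largest point of the support of $Y_l$. A bid $t$ has expected cost $d_l\,\mathbb EQ(Y_{-l}+t)-t\varphi_l(t)$, and the first term is $Kd_2$-Lipschitz in $t$.

By continuity, $\tau_l$ is a best reply. If $\tau_l>0$, comparing it with $\tau_l/2$ gives $2\varphi_l(\tau_l)\ge\varphi_l(\tau_l/2)-Kd_2$. Since $\varphi_l$ is decreasing, $\varphi_l(\tau_l)\le\mathbb E\Delta(Y)$. Therefore

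$$0\le\varphi_l(\tau_l/2)-\varphi_l(\tau_l)\le\mathbb E\Delta(Y)+Kd_2.\tag{14}$$

If instead $\tau_l=0$ for all $l\ge2$, then $Y\le d$ and $\mathbb E\Delta(Y)\ge0$. In both cases $\mathbb E\Delta(Y)\ge-Kd_2$.

If $\mathbb EY\to\infty$ along a subsequence, then (13) gives $Y\to\infty$ in probability. Since $\Delta(Y)\le\Delta(0)$, this would force $\mathbb E\Delta(Y)\to-\infty$. Hence $\mathbb EY\le M$ for some constant $M>0$.

No participant gains by adding $t>0$ to every realization of its bid. As $Q$ is nonincreasing, this implies

$$t\,\mathbb E\Delta(Y+t)\le\mathbb E\big[Y_l\,(\Delta(Y)-\Delta(Y+t))\big]\le2Kt\,\mathbb EY_l .$$

Divide by $t$, let $t\to0$ and average over all $l$. This gives $\mathbb E\Delta(Y)\le2KM/N$, and so $\mathbb E\Delta(Y)\to0$.

Finally, fix $\varepsilon>0$. By Markov's inequality, $Y_{-l}\le2M$ with probability at least $1/2$. So $\tau_l\ge\varepsilon$ would imply

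$$\varphi_l(\tau_l/2)-\varphi_l(\tau_l)\ge\tfrac12\min_{0\le z\le2M+d}\big[\Delta(z)-\Delta(z+\varepsilon/2)\big]>0 .$$

This fixed positive bound eventually contradicts (14). Thus $\max_{l\ge2}\tau_l\to0$, and

$$\operatorname{Var}X\le\sum_{l\ge2}\tau_l\,\mathbb EY_l\le M\max_{l\ge2}\tau_l\to0.\qquad∎$$
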